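# Randomly Initialized Projected Gradient Can Converge to Dense Strict Saddles in Gromov–Wasserstein Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang and Yang proved that an inexact projected-gradient method for Gromov–Wasserstein optimal transport (GWOT) converges to a stationary point, and they observed that it returns sparse couplings. We show that this guarantee cannot be strengthened to local minimality or to sparsity, even under random initialization. We construct two uniformly weighted $n$-point clouds in $\mathbb R^7$ on which the method, run with exact projections from a uniformly random coupling, converges with probability at least $1-e^{-(n-1)}$ to a strict saddle with $\Omega(n^2)$ nonzero entries. This holds for every admissible step size, and the saddle satisfies strict complementarity. In a second example, convergence to a dense saddle survives all sufficiently small errors allowed by the feasibility-residual test. In a third, a saddle attracts almost half of all starting points for an open set of metric spaces, each aligned with a copy of itself. Conversely, independent generic clouds, or a generic linear term, give convergence to a strict local minimizer for all but countably many step sizes.

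## 1 Introduction

Let $C_{\mathcal X}\in\mathbb R^{n\times n}$ and $C_{\mathcal Y}\in\mathbb R^{m\times m}$ be symmetric dissimilarity matrices with zero diagonal, such as distances in two finite metric spaces or squared distances in two point clouds. Given positive probability vectors $a$ and $b$, let $\mathcal U=\{\Pi\ge0:\Pi1=a,\ \Pi^\top1=b\}$. Up to scaling and an additive constant, squared-loss GWOT [9] is the problem
$$\min_{\Pi\in\mathcal U}\ f(\Pi):=-\langle C_{\mathcal X}\Pi C_{\mathcal Y},\Pi\rangle. \tag{1.1}$$
The gradient of $f$ is Lipschitz with constant $L_f=2\|C_{\mathcal X}\|_2\|C_{\mathcal Y}\|_2$.

Liang and Yang [6] solve (1.1) by an inexact projected-gradient method (iPG) and prove that its iterates converge to a stationary point. Their main reason for preferring Euclidean projections to entropic ones is that they produce exact zeros. Stationarity, however, does not imply sparsity. Between two vertex-transitive graphs with uniform weights, the product coupling $ab^\top$ is stationary.

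Such points are unstable, and the usual remedy is to start at random, since gradient descent then avoids strict saddles almost surely [5]. For squared Euclidean costs $f$ is concave on $\mathcal U$, which makes a sparse limit especially plausible. This raises the question: *does projected gradient for GWOT, started at random, converge to a local minimizer, or at least to a sparse coupling?*

The answer is no, and the exact zeros are the cause. When the projection sets a block of the coupling to zero, it erases the randomness in that block. If a slowly moving part of the coupling later reverses the gradient on the block, the block refills symmetrically. The iterates are then confined to an invariant subspace in which they converge to a saddle.

**Contributions.**

- **A dense saddle that attracts almost every start.** For uniformly weighted clouds in $\mathbb R^7$, all but an exponentially small fraction of the starting points lead to one strict saddle with $\Omega(n^2)$ nonzeros (Theorem 2.1). In higher dimension this happens even when every local minimizer is global.
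- **Persistence under errors and perturbations.** Such a limit can be immune to all small inner-solver errors (Theorem 2.2). Convergence to a saddle also occurs on an open set of metrics when a space is aligned with its own copy (Theorem 2.3).
- **What does restore local minimality.** It suffices to randomize two clouds independently, or to add a random linear term to any instance (Theorem 2.4). Neither damping nor a random start is needed.

### 1.1 Related Work

**Saddle avoidance.** Lee et al. [5] prove almost sure avoidance of strict saddles for methods whose update is a local diffeomorphism. The closest negative result is due to Nouiehed, Lee and Razaviyayn [10]. They give a function on a half-plane for which projected gradient reaches a strict saddle with positive probability. Their saddle is a boundary point with zero gradient, so it violates strict complementarity.

Davis and Drusvyatskiy [3] introduce *active* strict saddles, which exclude this degeneracy. They prove that damped proximal methods avoid them, and deduce local minimality under generic linear perturbations. Their damping makes the update invertible, so the danger of a non-injective update was already understood. Our examples show that without damping the conclusion can fail with probability close to one, for a concave quadratic objective. Theorem 2.4 removes damping from the generic result for our problem, outside a countable set of step sizes.

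**Algorithms and sparsity for GWOT.** Solvers that appeared after [6], such as [7, 15], also come with first-order guarantees. Concavity for conditionally negative definite costs, and the resulting existence of sparse minimizers, are known; see [8] and the survey [14]. Those results concern minimizers and do not determine the limit of an algorithm.

**Notation.** We write $G(\Pi)=-\nabla f(\Pi)=2C_{\mathcal X}\Pi C_{\mathcal Y}$ and $\mathcal A\Pi=(\Pi1,\Pi^\top1)$. Matrices in the range of $\mathcal A^*$ are called *additive*, and $\equiv$ denotes equality up to an additive matrix. Distances and projections use the Frobenius norm. The relative interior and affine hull of a face $F$ are $\operatorname{ri}F$ and $\operatorname{aff}F$. Volumes are normalized so that $\mathcal U$ has volume one.

## 2 Limits of the Stationarity Guarantee

We first recall the method.

> **Algorithm 1 (iPG, [6]).** Choose $\gamma>L_f$, summable tolerances $\varepsilon_k\ge0$ and $\Pi^0$. Put $\eta=1/\gamma$. At step $k$, find $\xi^{k+1}$ such that
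> $$\Pi^{k+1}=\big[\Pi^k+\eta G(\Pi^k)+\mathcal A^*\xi^{k+1}\big]_+,\qquad \|\mathcal A\Pi^{k+1}-(a,b)\|_2\le\frac{\varepsilon_k}{1+\|\xi^{k+1}\|_2}.$$

A *run* is any sequence that the algorithm can produce. Let $T(\Pi)=\operatorname{Proj}_{\mathcal U}(\Pi+\eta G(\Pi))$. The *exact run* $\Pi^{k+1}=T(\Pi^k)$ is admissible for every tolerance sequence, so any guarantee for Algorithm 1 must cover it. We use two known facts.

- **(F1)** Every run satisfies $\|\Pi^{k+1}-T(\Pi^k)\|_F\le\omega\varepsilon_k$, where $\omega$ depends only on $n$ and $m$ [6, Proposition 2.1].
- **(F2)** The exact run converges to a stationary point [6, Theorem 2.2]. This remains true when a linear term is added to $f$ [1].

A coupling $\Pi$ is stationary exactly when it maximizes $\langle G(\Pi),\cdot\rangle$ over $\mathcal U$. We use the following polyhedral form of the notion in [3].

**Definition 2.1.** Let $\Pi\in\operatorname{ri}F$ be stationary, where $F$ is a face of $\mathcal U$. It is *strictly complementary* if the set of maximizers of $\langle G(\Pi),\cdot\rangle$ is $F$. It is an *active strict saddle* if, in addition, $f$ has negative curvature in some direction parallel to $F$.

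All proofs are in the appendices.

**Theorem 2.1.** *For every $r>0$ there is $c>0$ such that, for all large $n$, there exist two clouds of $n$ distinct points in $\mathbb R^7$ and a coupling $\Pi^\dagger$ with the following properties. The costs are squared Euclidean distances and the weights are uniform.*

1. **(Convergence)** *For every $\gamma>L_f$ and every $\Pi^0\in\mathcal U$ with $n\|\Pi^0-ab^\top\|_F\le r$, the exact run converges to $\Pi^\dagger$.*
2. **(Probability)** *If $r$ is a sufficiently large absolute constant, a uniformly random $\Pi^0$ satisfies this bound with probability at least $1-e^{-(n-1)}$.*
3. **(Dense saddle)** *The point $\Pi^\dagger$ is an active strict saddle with at least $cn^2$ nonzero entries. No stationary point has a larger objective value.*
4. **(No spurious minimizers)** *If $\mathbb R^7$ is replaced by $\mathbb R^n$, one can also arrange that every local minimizer is global.*

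By concavity, these instances have an optimal coupling with $n$ nonzeros. Yet the trivial bound $O(n^2)$ on the support of the limit cannot be improved, and $e^{o(n)}$ random restarts return the same saddle with probability tending to one.

One might expect inner-solver errors to supply the missing noise. The next theorem shows that they need not, even if they are chosen with that aim.

**Theorem 2.2.** *Let $\delta\in(0,1)$. Let $\mathcal X_0,\mathcal Y_0$ be metric spaces with $N\ge2$ points and diameter at most one, whose distance matrices have constant row sums. One can add three points to each metric space, and choose weights $a=b$ that are constant on the original points and a set $\Omega\subset\mathcal U$ of volume at least $1-\delta$, so that the following statements hold. Here $\Pi^\dagger$ is the coupling that matches the new points in order and is constant on $\mathcal X_0\times\mathcal Y_0$.*

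1. **(Stationary points)** *Every stationary point matches the new points in order. Its remaining block, rescaled, is stationary for $(\mathcal X_0,\mathcal Y_0)$.*
2. **(Exact runs)** *For every $\Pi^0\in\Omega$ and $\gamma>L_f$, the exact run converges to $\Pi^\dagger$, which is an active strict saddle.*
3. **(Inexact runs)** *For every $\Pi^0\in\Omega$ and all but countably many $\gamma>L_f$, there is $\bar\varepsilon>0$ such that every run with $\sup_k\varepsilon_k\le\bar\varepsilon$ converges to $\Pi^\dagger$.*

Both examples use specially structured spaces. When a space is aligned with a copy of itself, however, the problem is invariant under transposition whatever the space is. Up to relabeling, this is the noiseless form of the alignment task in [6]. This symmetry is enough.

**Theorem 2.3.** *For every $\delta\in(0,1/2)$ there exist weights $a=b\in\mathbb R^{11}$, a coupling $\Pi^\dagger$, a set $\Omega\subset\mathcal U$ of volume at least $1/2-\delta$, and a nonempty open set $\mathcal O$ of symmetric zero-diagonal matrices with the following properties.*

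1. **(Admissible data)** *Each $C\in\mathcal O$ is a metric. It is also the squared-distance matrix of a cloud in $\mathbb R^{10}$.*
2. **(Persistent saddle)** *Let $C_{\mathcal X}=C_{\mathcal Y}\in\mathcal O$. For every $\Pi^0\in\Omega$ and $\gamma>L_f$, the exact run converges to $\Pi^\dagger$, which is an active strict saddle.*

The last theorem shows that the two copies in Theorem 2.3 cannot be perturbed independently. It also gives a remedy for arbitrary costs.

**Theorem 2.4.** *Fix $a$, $b$ and $\Pi^0\in\mathcal U$.*

1. **(Generic clouds)** *Let $n,m\ge3$ and use squared Euclidean costs, in any fixed dimensions. For almost every pair of clouds and all but countably many $\gamma>L_f$, the exact run stops after finitely many steps at a vertex of $\mathcal U$ that is a strict local minimizer. In particular, the limit has at most $n+m-1$ nonzeros.*
2. **(Generic linear term)** *Let the costs be arbitrary. For all but countably many $\gamma>L_f$ and almost every $V\in\mathbb R^{n\times m}$, the exact run for $f+\langle V,\cdot\rangle$ converges to a strict local minimizer of that function.*

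**Remark 2.1 (Damping and sparsity).** The damped update $\Pi\mapsto(1-\alpha)\Pi+\alpha T(\Pi)$ of [3], with $0<\alpha<1$, never sets a positive entry to zero. An arbitrarily small random linear term avoids saddles while keeping the exact zeros of the projection.

## 3 Conclusions

The convergence theorem of [6] cannot be upgraded to local minimality or to a support bound $o(n^2)$ by starting uniformly at random. Local minimality can instead be obtained by randomizing the objective.

Our examples are worst-case constructions in exact arithmetic. They use widely separated scales, and we do not claim a large relative gap in objective value. Only Theorem 2.2 covers all sufficiently accurate inexact runs. In that theorem the weights are far from uniform and $\bar\varepsilon$ is not explicit. We leave open whether $1/2$ can be replaced by $1$ in Theorem 2.3, and whether generic pairs of arbitrary metrics avoid saddles without a linear term.

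## References

[1] H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* 137, 2013.

[2] J. V. Burke, J. J. Moré. Exposing constraints. *SIAM J. Optim.* 4, 1994.

[3] D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.* 22, 2022.

[4] S. Karlin, F. Proschan, R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11, 1961.

[5] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[6] L. Liang, L. Yang. A provably convergent and practical algorithm for Gromov–Wasserstein optimal transport. arXiv:2605.04175, 2026.

[7] J. Marks, G. Rioux, R. Passeggeri. Averaged mirror descent and dual gradient methods: convergent algorithms for entropic Gromov–Wasserstein problems. arXiv:2609.31848, 2026.

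[8] H. Maron, Y. Lipman. (Probably) concave graph matching. *NeurIPS*, 2018.

[9] F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.

[10] M. Nouiehed, J. D. Lee, M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

[11] G. Paouris. Concentration of mass on convex bodies. *Geom. Funct. Anal.* 16, 2006.

[12] B. T. Polyak. *Introduction to Optimization*. Optimization Software, 1987.

[13] J. E. Spingarn, R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

[14] T. Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov–Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

[15] A. Zhang, C. A. Uribe. Adaptive Bregman alternating projections for feasible Gromov–Wasserstein learning. arXiv:2610.04264, 2026.

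## Appendix A. Auxiliary Lemmas

Let $\mathcal P$ be a face of a transport polytope, and let $F$ be a face of $\mathcal P$. We say that a matrix $H$ *pulls $\mathcal P$ to $F$ with strength $\kappa>0$* if
$$\langle H,\operatorname{Proj}_FW-W\rangle\ge\kappa\operatorname{dist}(W,F)\qquad\text{for all }W\in\mathcal P.$$
Adding an additive matrix to $H$ does not change the strength. Adding any matrix $E$ lowers it by at most $\|E\|_F$. The first lemma collects standard facts on sharp minima and face identification [2, 12].

**Lemma A.1.**

1. *If $H$ pulls $\mathcal P$ to $F$ with strength $\kappa$, then all maximizers of $\langle H,\cdot\rangle$ over $\mathcal P$ lie in $F$, and*
$$\operatorname{dist}(\operatorname{Proj}_{\mathcal P}(W+\eta H),F)\le[\operatorname{dist}(W,F)-\eta\kappa]_+ .$$
2. *If $F$ is the set of maximizers of $\langle H,\cdot\rangle$, then $H$ pulls $\mathcal P$ to $F$. The strength is unchanged when $\mathcal P$ and $F$ are dilated. Moreover, for $W_0\in F$, every matrix near $W_0+\eta H$ projects into $F$.*
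3. *Suppose that $a=b$, the indices are partitioned into groups, and $F$ is the set of block-diagonal couplings. If $H$ vanishes on the diagonal blocks and is at most $-g<0$ elsewhere, then $H$ pulls $\mathcal U$ to $F$ with strength $g/2$.*

*Proof.* (1) The first claim is immediate. Put $W^+=\operatorname{Proj}_{\mathcal P}(W+\eta H)$, $Q=\operatorname{Proj}_FW^+$, $Q'=\operatorname{Proj}_FW$ and $\rho=\|W^+-Q\|_F$. The variational inequalities for $W^+$ and $Q$ give
$$\eta\kappa\rho\le\langle W-W^+,W^+-Q\rangle\le\langle W-Q',W^+-Q\rangle-\rho^2\le\rho\operatorname{dist}(W,F)-\rho^2 .$$

(2) The left side of the defining inequality is now affine in $W$, and the right side is convex. It therefore suffices to check the finitely many vertices. Both sides scale linearly under dilation. Finally, $\operatorname{Proj}_{\mathcal P}W$ maximizes $\langle W-\operatorname{Proj}_{\mathcal P}W,\cdot\rangle$. For $W$ near $W_0+\eta H$, the matrix $W-\operatorname{Proj}_{\mathcal P}W$ is near $\eta H$, so it pulls $\mathcal P$ to $F$.

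(3) Suppose $W$ has mass $z$ outside the diagonal blocks, and delete that mass. Within each group, the row deficits and column deficits have equal sums, so they can be filled inside the block. Hence $\operatorname{dist}(W,F)\le2z$, while $-\langle H,W\rangle\ge gz$. ∎

**Lemma A.2.** *Given $\Pi^0$ and faces $F_1,\dots,F_k$ of $\mathcal U$, define $p_0=\Pi^0$ and*
$$p_j(\eta)=\operatorname{Proj}_{\operatorname{aff}F_j}\big(p_{j-1}(\eta)+\eta G(p_{j-1}(\eta))\big).$$
*Then $p_k$ is a polynomial in $\eta$, and $p_k(0)$ does not depend on the objective. If the exact run has $\Pi^j\in\operatorname{ri}F_j$ for $1\le j\le k$, then $\Pi^k=p_k(\eta)$.*

*Proof.* The map $G$ and the projections onto affine hulls are affine. A projection onto $\mathcal U$ that lies in $\operatorname{ri}F_j$ is also the projection onto $\operatorname{aff}F_j$. ∎

**Grouped costs.** In all three examples $a=b$, the indices are partitioned into groups, and
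$$C_{\mathcal X}=RD+A_{\mathcal X},\qquad C_{\mathcal Y}=RD+A_{\mathcal Y}. \tag{A.1}$$
Here $D_{ij}$ depends only on the groups of $i$ and $j$, and the large parameter $R$ is chosen last. Thus $G(\Pi)=2R^2D\Pi D+O(R)$ and $\eta=O(R^{-2})$. We call $k\eta$ the *time* of iterate $k$.

Let $F$ be the block-diagonal face. For $\Pi\in F$, we have $D_{ii'}=D_{jj'}$ whenever $\Pi_{ij}\Pi_{i'j'}>0$. Every term of $f$ that contains $D$ is then determined by the marginals, and
$$f=\text{const}-\Phi\quad\text{on }F,\qquad \Phi(\Pi):=\langle A_{\mathcal X}\Pi A_{\mathcal Y},\Pi\rangle. \tag{A.2}$$
While an exact run stays in $F$, it is projected gradient ascent for $\Phi$ on $F$, and any formula for $\Phi$ valid on $F$ may be used. Since $F$ is a product of transport polytopes, projection and linear maximization over $F$ act block by block.

To verify strict complementarity at a stationary point $\Pi^\dagger\in\operatorname{ri}F^\dagger$, it suffices to show that all maximizers of $\langle G(\Pi^\dagger),\cdot\rangle$ lie in $F^\dagger$.

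## Appendix B. Proof of Theorem 2.1

We work with the doubly stochastic matrices $P=n\Pi$. Since $G$ is linear, the iteration is unchanged.

**Construction.** Let $\phi_1,\dots,\phi_N\in\mathbb R^{d}$, with $N\ge3$, be the unit vertices of a centered regular polygon ($d=2$). For Statement 4, use a centered regular simplex instead ($d=N-1$). For $i\le N$, put
$$\psi_i=(\phi_i,0),\qquad\psi_{N+i}=(0,\phi_i),\qquad\sigma_i=1,\qquad\sigma_{N+i}=-1.$$
Define
$$g=\frac1{32N},\qquad \rho^2=2g,\qquad \alpha=\frac{g}{1-\max_{i\ne j}\langle\phi_i,\phi_j\rangle},\qquad\beta=\frac{21}8\rho^2-\frac\alpha2 .$$
For a small $\nu>0$, let $M_0=\operatorname{diag}(\alpha\nu^{-2}I_{2d},\ \beta\nu^{-2},\ 2)$. Each index $i$ receives feature vectors $x_i,y_i\in\mathbb R^{2d+2}$ as follows.

- The *core* is one group of $2N$ indices, with $x_i=(\nu\psi_i,\nu\sigma_i,\rho\sigma_i)$ and $y_i=(\nu\psi_i,\nu\sigma_i,-\rho\sigma_i)$.
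- The *clock* consists of $K$ groups of two indices, with $x=y=\pm(0,0,(2K)^{-1/2})$.
- For each coordinate $j$ there are two singleton groups, with $(x,y)=\pm(e_j,\tfrac12M_0e_j)$.
- One singleton, with index $0$, has zero features. We add a second such singleton if the parity of $n$ requires it.

For large $n$, we can take $N$ to be a sufficiently small multiple of $n$, rounded down, and choose $K$ so that there are $n$ indices and
$$K\ge\max\{1024(4r+9)N,\ 64(r+1)^2\}. \tag{B.1}$$

Give index $0$ the level $\lambda_0=-\Lambda$, and give the other groups the levels $1,2,3,\dots$. The two clouds consist of the points $(\sqrt R\lambda_i,x_i)$ and $(\sqrt R\lambda_i,y_i)$ in $\mathbb R^{2d+3}$. Their costs have the form (A.1), with $D_{ij}=(\lambda_i-\lambda_j)^2$. We choose $\nu$ small, then $\Lambda$ large, and then $R$ large.

**Lemma B.1.** *Every stationary point lies in the block-diagonal face $F$. For $P\in F$, so does every maximizer of $\langle G(P),\cdot\rangle$. Under the hypothesis of Statement 1, there is $k_0$ such that $P^k\in F$ for all $k\ge k_0$, and $P^{k_0}$ is within distance $r+1$ of the barycenter of $F$.*

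*Proof.* We have $D=\Lambda^2(e_01^\top+1e_0^\top-2e_0e_0^\top)+O(\Lambda)$. Hence
$$DPD\equiv\Lambda^4(n-4+4P_{00})\,e_0e_0^\top+O(\Lambda^3).$$
For large $\Lambda$, this pulls the polytope to $F_1=\{P_{00}=1\}$, uniformly in $P$. If $P\in F_1$, then on the indices $i,j\ne0$,
$$(DPD)_{ij}=(\Lambda+\lambda_i)^2(\Lambda+\lambda_j)^2+O(1)\equiv-2\Lambda^2(\lambda_i-\lambda_j)^2+O(\Lambda).$$
This pulls $F_1$ to $F$. Fix such a $\Lambda$. For large $R$, the matrix $G(P)$ has both properties, with strength of order $R^2$. Two applications of Lemma A.1(1) prove the first two claims. They also give $k_0$ with $k_0\eta=O(R^{-2})$.

Let $\mathcal S$ be the space of matrices that are constant on each block. The projection is nonexpansive, and it maps $\mathcal S$ into $\mathcal S$ because it commutes with row and column permutations. Also, $DPD\in\mathcal S$ for every $P$. Therefore
$$\operatorname{dist}(P^{k+1},\mathcal S)\le\operatorname{dist}(P^k,\mathcal S)+O(\eta R),$$
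and $\operatorname{dist}(P^{k_0},\mathcal S)\le r+O(1/R)$. The projection of any point of $F$ onto $\mathcal S$ is the barycenter of $F$. ∎

**The iteration on $F$.** The features sum to zero, and their norms are constant within each group. Expanding the squared distances in (A.2) gives
$$\Phi(P)=\text{const}+4\|M\|_F^2\quad\text{on }F,\qquad M=\sum_{ij}P_{ij}x_iy_j^\top .$$
With $h=8\eta\le1$, a step therefore adds $h\,x_i^\top My_j$ to entry $(i,j)$ and projects.

Let $Q$ be the core block. Write clock block $\ell$ as $\frac12\begin{pmatrix}1+s_\ell&1-s_\ell\\1-s_\ell&1+s_\ell\end{pmatrix}$, and let $\bar s$ be the mean of the $s_\ell$. The singletons contribute $M_0$ to $M$. The last diagonal entry of $M$ is thus
$$t=2+\bar s-\rho^2\sigma^\top Q\sigma,\qquad |t-2-\bar s|\le\tfrac18,\qquad 0<t<4 .$$
The updates are
$$s_\ell\mapsto\min\{1,\ s_\ell+ht/K\},\qquad Q\mapsto\operatorname{Proj}\big(Q+h(H(t)+E)\big), \tag{B.2}$$
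where
$$H(t)_{ij}=\alpha\langle\psi_i,\psi_j\rangle+(\beta-\rho^2t)\sigma_i\sigma_j$$
and $E=O(\nu^2)$ uniformly on $F$. Fix $\nu$ so that $\|E\|_F\le g/4$.

Call $(i,j)$ a *cross entry* if $\sigma_i\ne\sigma_j$. The diagonal of $H(t)$ is constant. It exceeds every other non-cross entry by at least $g$, and it exceeds every cross entry by exactly $4g(21/8-t)$. This has two consequences.

- **(a)** If $\bar s\le1/4$, the diagonal exceeds all other entries by at least $g$.
- **(b)** If $\bar s=1$, the cross entries are equal and exceed all other entries by at least $g$.

Let $F^\dagger\subset F$ be the face on which all $s_\ell=1$ and $Q$ is supported on cross entries. Since $t>0$, every stationary point has all $s_\ell=1$. Apply (b) and Lemma A.1(3), after exchanging the two halves of the columns. This shows that every stationary point $P$, and every maximizer of its linearization $\langle G(P),\cdot\rangle$, lies in $F^\dagger$.

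**Statement 1.** We first show that $Q^k=I$ for some $k$. Put $\Theta=(4r+9)/g$. By Lemma B.1, $\sum_\ell s_\ell^2\le(r+1)^2$ at step $k_0$. As long as $(k-k_0)h\le\Theta$, (B.1) and (B.2) give
$$\bar s\le\frac{r+1}{\sqrt K}+\frac{4\Theta}K\le\frac14 .$$
So (a) holds throughout this period.

Define a comparison sequence by $\bar Q^{k_0}=11^\top/(2N)$ and $\bar Q^{k+1}=\operatorname{Proj}(\bar Q^k+hH(t_k))$. The cyclic shifts of each half of the core, together with the exchange of the halves, generate a transitive group. Acting simultaneously on rows and columns, this group fixes $H(t)$ and $\bar Q^{k_0}$. Projecting each row of an invariant matrix onto the simplex gives an invariant matrix, whose column sums are therefore equal to one. Hence $\bar Q^{k+1}$ is obtained by row-wise projection.

Fix a row $i$ and let $\Delta_k=\bar Q^k_{ii}-\max_{j\ne i}\bar Q^k_{ij}$. Simplex projection subtracts a common threshold and takes positive parts. If the new row has a positive off-diagonal entry, then (a) gives $\Delta_{k+1}\ge\Delta_k+hg$. Otherwise $\Delta_{k+1}=1$. Since $\Delta_{k_0}=0$, we have $\bar Q^{k_1}=I$ for some $k_1$ with $(k_1-k_0)h\le2/g$. By nonexpansiveness,
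$$\|Q^{k_1}-I\|_F\le r+1+\frac2g\cdot\frac g4=r+\frac32 .$$
By (a) and Lemma A.1(3), $H(t)+E$ pulls the core block to $I$ with strength $g/4$. Thus $Q^{k_2}=I$ for some $k_2$ with $(k_2-k_1)h\le(4r+7)/g$. This is within the period allowed by $\Theta$.

Now let $\Gamma=\mathbb Z_N\times\mathbb Z_N$ shift the two halves of the core, simultaneously in rows and columns. On $F$, an element of $\Gamma$ replaces $M$ by $OMO^\top$, where $O=\operatorname{diag}(O_1,O_2,1,1)$ is orthogonal. Indeed, this conjugation fixes $M_0$ and the contribution of the clock. Hence $\Phi|_F$ is $\Gamma$-invariant. Since $P^{k_2}$ is $\Gamma$-invariant, so are all later iterates.

By (F2), the limit exists and is an invariant point of $F^\dagger$. The group $\Gamma$ is transitive on the entries of each cross block, so there is only one such point. It is the matrix $P^\dagger$ whose cross entries all equal $1/N$. Set $\Pi^\dagger=P^\dagger/n$.

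**Statement 2.** Let $P$ be a uniformly random doubly stochastic matrix, and put $Z=P-11^\top/n$. Row and column permutations act irreducibly on the $(n-1)^2$-dimensional space of matrices with zero marginals. Therefore $Z$ is centered and has scalar covariance on that space.

A nonnegative random variable $Y$ with log-concave density satisfies $\mathbb EY^2\le2(\mathbb EY)^2$ [4]. Applying this to each entry of $P$ gives $\mathbb E\|Z\|_F^2\le1$.

Paouris's inequality [11] states that a centered vector $Z$ with scalar covariance, uniform on a convex body of dimension $q$, satisfies
$$\Pr\big(\|Z\|\ge C_0(\mathbb E\|Z\|^2)^{1/2}\big)\le e^{-\sqrt q}$$
for an absolute constant $C_0$. Take $q=(n-1)^2$ and $r\ge C_0$.

**Statement 3.** The point $P^\dagger$ lies in $\operatorname{ri}F^\dagger$, is strictly complementary, and has at least $2N^2$ nonzeros. On $F^\dagger$, only two off-diagonal blocks of $M$ vary, and
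$$\Phi=\text{const}+4\nu^4\Big\|\sum_{i,j\le N}Q_{i,N+j}\,\phi_i\phi_j^\top\Big\|_F^2+4\nu^4\Big\|\sum_{i,j\le N}Q_{N+i,j}\,\phi_i\phi_j^\top\Big\|_F^2. \tag{B.3}$$
Both norms vanish at $P^\dagger$, and they do not vanish identically. So $f$ has negative curvature along $F^\dagger$ and attains its maximum over $F^\dagger$ at $P^\dagger$. All stationary points lie in $F^\dagger$.

**Statement 4.** For the simplex, $\langle\phi_i,\phi_j\rangle=(N\delta_{ij}-1)/(N-1)$. Then (B.3) is a constant plus a positive multiple of $\|Q\|_F^2$. Every local minimizer of $f$ is therefore a vertex of $F^\dagger$, and all these vertices have the same value. ∎

## Appendix C. Proof of Theorem 2.2

In this appendix and the next, the clock is a single pair of heavy points. We use (A.1) with $D_{ij}=|\lambda_i-\lambda_j|$, where the groups have levels $0,1,2,\dots$. The group at level $0$ is $\{1,2\}$, with $a_1\le a_2$ and $(A_{\mathcal X})_{12}=(A_{\mathcal Y})_{12}=1$. All other points have total weight $O(\mu)$. We choose $\mu$ small and then $R$ large, and implied constants depend on neither.

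Define
$$S=(e_1-e_2)(e_1-e_2)^\top,\qquad u(\Pi)=\tfrac14\big(\langle S,\Pi\rangle+3a_1-a_2\big),\qquad u_k=u(\Pi^k).$$
The clock block of any $\Pi\in\mathcal U$ is $\begin{pmatrix}u&a_1-u\\a_1-u&a_2-a_1+u\end{pmatrix}+O(\mu)$, and the error term vanishes on $F$.

**Lemma C.1.**

1. *For every $\Pi\in\mathcal U$, the matrix $G(\Pi)$ pulls $\mathcal U$ to $F$ with strength $R^2/4$. Every exact run therefore enters $F$ by time $O(R^{-2})$ and stays there.*
2. *Along an exact run, $u_{k+1}$ is the projection of*
$$u_k+\tfrac\eta4\langle S,G(\Pi^k)\rangle=u_k+2\eta\big(u_k-a_1+\tfrac14+O(\mu)\big)$$
*onto an interval with endpoints $O(\mu)$ and $a_1+O(\mu)$. On $F$, the interval is $[0,a_1]$.*
3. *For uniformly random $\Pi^0$, the law of $u_0$ is a mixture of uniform laws on such intervals.*

*Proof.* We have $(D\Pi D)_{ij}=\lambda_i\lambda_j+O(\mu)\equiv-\frac12(\lambda_i-\lambda_j)^2+O(\mu)$, so (1) follows from Lemma A.1.

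On each chord of $\mathcal U$ parallel to $S$, the function $u$ ranges over an interval as described. Conditioning on the chord proves (3).

The iterate $\Pi^{k+1}$ is also the projection of $\Pi^k+\eta G(\Pi^k)$ onto its own chord. Since $D(e_1-e_2)=0$, we have $\langle S,G(\Pi)\rangle=2\langle S,\Pi\rangle+O(\mu)$. This proves (2). ∎

**Construction.** Let $\mathcal K$ index the original points, and add points $1,2,3$. The groups are $\{1,2\}$ and $\{3\}\cup\mathcal K$. Put $\theta=\delta/25$ and
$$a_1=\tfrac15,\qquad a_2=\tfrac45-3\mu,\qquad a_3=2\mu,\qquad a_i=\mu/N\quad(i\in\mathcal K).$$
The symmetric matrices $A_{\mathcal X}$ and $A_{\mathcal Y}$ contain the original distances on $\mathcal K$. Both equal one at $(1,2)$ and at $(3,i)$ for $i\in\mathcal K$. Their only other nonzero entries, up to symmetry, are
$$(A_{\mathcal X})_{13}=1,\qquad(A_{\mathcal Y})_{13}=5\theta,\qquad(A_{\mathcal Y})_{23}=5\theta-1 .$$
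For two points in one group, their distances to a point in the other group differ by at most their mutual distance. Hence (A.1) defines two metrics when $R\ge2$.

Put $u_*=1/5-\theta$ and $\Omega=\{\Pi\in\mathcal U:\theta\le u(\Pi)\le u_*-2\theta\}$. By Lemma C.1(3), the volume of $\Omega$ is at least $1-20\theta-O(\mu)\ge1-\delta$.

On $F$, the terms of $\Phi$ that join the two groups sum to $2\Pi_{33}(u-u_*)$. The gradient of $\Phi$ on the second block is therefore
$$2(u-u_*)\,e_3e_3^\top+O(\mu). \tag{C.1}$$
This block ranges over $\mu$ times a fixed polytope. If $z\in[0,\mu]$ is the mass on $\mathcal K\times\mathcal K$, then $\Pi_{33}=\mu+z$. The condition $z=0$ determines the block uniquely.

**Statement 1.** By Lemma C.1, $\langle S,G\rangle>0$ on $\mathcal U$. So every maximizer of any linearization lies in $F$ and has $u=1/5$. When $u=1/5$, the matrix (C.1) pulls the second block to $\{z=\mu\}$, by Lemma A.1(2).

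Consequently every stationary point, and every maximizer of its linearization, lies in the face $F^\dagger$ of couplings that match $1,2,3$ in order. On $F^\dagger$, the function $f$ is a constant plus the original objective evaluated at the remaining block.

**Statement 2.** The sequence $u_k$ is nondecreasing and grows by at most $\eta$ per step. Thus $u_k\le u_*-\theta$ up to time $\theta$. During this period, once the run is in $F$, (C.1) pulls the second block to $\{z=0\}$ with strength bounded below independently of $\mu$. That block has diameter $O(\mu)$. Hence $z_{k_0}=0$ for some $k_0$ whose time is $O(\mu+R^{-2})<\theta$.

Let $J$ be the orthogonal projector onto the vectors supported on $\mathcal K$ with sum zero. Both cost matrices commute with $J$, because the original row sums are constant and each new point is equidistant from the points of $\mathcal K$. Therefore $G$ preserves the subspace $\{W:JW=WJ=0\}$. By permutation symmetry, so does $\operatorname{Proj}_{\mathcal U}$.

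This subspace contains $\Pi^{k_0}$ and meets $F^\dagger$ only in $\Pi^\dagger$. By (F2) and Statement 1, the run converges to $\Pi^\dagger$, which is strictly complementary. For $i\ne i'$ and $j\ne j'$ in $\mathcal K$, the direction $W=(e_i-e_{i'})(e_j-e_{j'})^\top$ is parallel to $F^\dagger$. It has negative curvature, since $f(W)=-4(C_{\mathcal X})_{ii'}(C_{\mathcal Y})_{jj'}<0$.

**Statement 3.** Put $w=e_3-1_{\mathcal K}/N$. From step $k_0$ on, the second block of the exact run moves along $ww^\top$, and $z_{k+1}$ is the projection onto $[0,\mu]$ of
$$z_k+\eta\,\zeta(u_k,z_k)/\|w\|_2^4,\qquad \zeta(u,z):=\langle G,ww^\top\rangle=2(u-u_*)+O(\mu).$$
The function $\zeta$ is affine. Its slope in $u$ is $2$, and its slope in $z$ is $2(w^\top C_{\mathcal X}w)(w^\top C_{\mathcal Y}w)$. The latter is positive, since each factor is a mean original distance minus two.

Let $k_1>k_0$ be the first index with $\zeta(u_{k_1},0)>0$. Then $z_{k_1-1}=z_{k_1}=0$, and $z_k>0$ for all $k>k_1$.

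We claim that $\zeta(u_{k_1-1},0)\ne0$ for all but countably many $\gamma$. Otherwise, infinitely many exceptional step sizes share the same $k_1$ and the same sequence of faces in Lemma A.2. Then $\zeta(u(p_{k_1-1}(\eta)),0)$ is the zero polynomial. For $k<k_1$ we have $\theta\le u_k\le u_*+O(\mu)$, so the clock block is positive and $S$ is parallel to each of these faces. Projections onto their affine hulls therefore preserve $u$. Setting $\eta=0$ gives $\zeta(u_0,0)=0$, which contradicts $u_0\le u_*-2\theta$.

Fix a non-exceptional $\gamma$, and let $\widehat\Pi^k$ be an inexact run from $\Pi^0$. By (F1) and the Lipschitz continuity of $T$, this run is arbitrarily close to the exact run on any fixed finite range of indices, provided that $\bar\varepsilon$ is small.

*The block is erased exactly.* For $i,j\in\mathcal K$, consider
$$\big\langle(e_i-e_3)(e_j-e_3)^\top,\ \widehat\Pi^{k_1}-\widehat\Pi^{k_1-1}-\eta G(\widehat\Pi^{k_1-1})\big\rangle .$$
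For the exact run this equals $-\eta\zeta(u_{k_1-1},0)$, so it is nonzero for small $\bar\varepsilon$. By the form of the update, it would vanish if $\widehat\Pi^{k_1}$ were positive at all four entries involved. The entries $(3,3)$, $(i,3)$ and $(3,j)$ are positive by closeness to the exact run. Hence $\widehat\Pi^{k_1}_{ij}=0$, and $J\widehat\Pi^{k_1}J=0$.

*Errors do not undo the erasure.* Whenever $\widehat\Pi^{k+1}$ is positive on $\mathcal K\times\mathcal K$, the dual term cancels:
$$J\widehat\Pi^{k+1}J=J\widehat\Pi^kJ+2\eta\,C_{\mathcal X}(J\widehat\Pi^kJ)C_{\mathcal Y}. \tag{C.2}$$
By Lemma A.1(2) and continuity, there is a ball $B$ around $\Pi^\dagger$ such that, for $W\in B$, we have $T(W)\in F^\dagger$ and both $W$ and $T(W)$ are positive on $\mathcal K\times\mathcal K$. If also $JWJ=0$, then (C.2), applied to an exact step, gives $T(W)=\Pi^\dagger$.

Choose $k_2>k_1$ with $\Pi^{k_2}$ in the interior of $B$. For small $\bar\varepsilon$, the inexact run is positive on $\mathcal K\times\mathcal K$ for $k_1<k\le k_2$, and $\widehat\Pi^{k_2}\in B$. By (C.2), $J\widehat\Pi^{k_2}J=0$. Require also that $\omega\bar\varepsilon$ be less than the radius of $B$. Induction using (F1) and (C.2) then gives
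$$\|\widehat\Pi^{k+1}-\Pi^\dagger\|_F\le\omega\varepsilon_k,\qquad J\widehat\Pi^{k+1}J=0\qquad(k\ge k_2).$$
Since $\varepsilon_k\to0$, the run converges to $\Pi^\dagger$. ∎

## Appendix D. Proof of Theorem 2.3

**Construction.** We use the setting of Lemma C.1 with five groups: the clock $\{1,2\}$, three pairs $\{p_\ell,q_\ell\}$, and a triple $\{t_1,t_2,t_3\}$. Each $p_\ell$ and $q_\ell$ has weight $\mu$, each $t_\ell$ has weight $\mu^2$, and $a_1=a_2=(1-6\mu-3\mu^2)/2$.

Put $\theta=\delta/10$ and $A_{\mathcal X}=A_{\mathcal Y}=A=11^\top-I+\frac14B$. Up to symmetry, the nonzero entries of the symmetric matrix $B$ are
$$B_{1p_\ell}=1,\qquad B_{2p_\ell}=-\theta,\qquad B_{p_\ell t_\ell}=1,\qquad B_{q_\ell t_\ell}=-1\qquad(\ell=1,2,3).$$
After choosing $\mu$ and $R$, let $\mathcal O$ be a neighborhood of $RD+A$. We take it so small that $G$ changes by at most $\mu^2$ on $\mathcal U$, and $L_f$ by at most a factor of two. Lemma C.1 then holds throughout $\mathcal O$.

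**Statement 1.** The off-diagonal entries of $A$ lie in $[3/4,5/4]$, so its triangle inequalities are strict. Since $\|B\|_2\le3$, the matrix $A$ is negative definite on $1^\perp$. The matrix $D$ is a pseudometric and is negative semidefinite on $1^\perp$. Hence $RD+A$ has both strict properties, and they persist after shrinking $\mathcal O$. By Schoenberg's criterion, negative definiteness on $1^\perp$ makes each $C\in\mathcal O$ a squared-distance matrix in $\mathbb R^{10}$.

**Statement 2.** Let $\Omega=\{\Pi\in\mathcal U:3\theta\le u(\Pi)\le1/4-\theta\}$. Its volume is at least $1/2-8\theta-O(\mu)\ge1/2-\delta$. Since $B$ vanishes within groups, on $F$ we have
$$\Phi=\text{const}+\|\Pi\|_F^2+\frac18\sum_{\ell=1}^3\Big[\big((1+\theta)^2u-2\theta a_1\big)\Pi_{p_\ell p_\ell}+\big(4\Pi_{p_\ell p_\ell}-2\mu\big)\Pi_{t_\ell t_\ell}\Big].$$
For every $C\in\mathcal O$, the ascent directions on pair $\ell$ and on the triple are therefore
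$$\tfrac18\big((1+\theta)^2u-2\theta a_1\big)e_{p_\ell}e_{p_\ell}^\top+O(\mu)
\quad\text{and}\quad
\tfrac18\operatorname{diag}\big(4\Pi_{p_\ell p_\ell}-2\mu\big)_{\ell}+O(\mu^2). \tag{D.1}$$

Let $\Pi^0\in\Omega$. By Lemma C.1, $u_k$ decreases by between $\theta\eta$ and $\eta$ per step until it reaches zero, where it stays. In particular, $u_k\ge2\theta$ up to time $\theta$.

During this period, once the run is in $F$, (D.1) pulls each pair block to $\mu I$ with strength bounded below. These blocks have diameter $O(\mu)$. When all three have arrived, (D.1) pulls the triple block to $\mu^2I$ with strength of order $\mu$. That block has diameter $O(\mu^2)$. All four blocks are thus diagonal at some time $O(\mu+R^{-2})<\theta$.

The clock block is always symmetric on $F$, so at that time $\Pi^k=(\Pi^k)^\top$. Since $C_{\mathcal X}=C_{\mathcal Y}$ and $a=b$, the map $T$ commutes with transposition. The limit given by (F2) is therefore symmetric and stationary, and it has $u=0$.

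At $u=0$, (D.1) forces each pair to be swapped. The ascent direction on the triple is then $-\frac\mu4I+O(\mu^2)$, which forces its diagonal to vanish. These conditions define an edge $F^\dagger$, whose endpoints correspond to the two 3-cycles on the triple. The same argument shows that all maximizers of the linearization at the limit lie in $F^\dagger$.

The only symmetric point of $F^\dagger$ is its midpoint $\Pi^\dagger$. So $\Pi^\dagger$ is the limit, and it is strictly complementary. Finally, $f$ is strictly concave on $\mathcal U$, because $C$ is negative definite on $1^\perp$. Hence $\Pi^\dagger$ is an active strict saddle. ∎

## Appendix E. Proof of Theorem 2.4

**Lemma E.1.** *Let $n,m\ge3$. Let $F$ be a face of $\mathcal U$ of positive dimension, and let $p\in\operatorname{aff}F$. For almost every pair of clouds, $G(p)$ is not orthogonal to $F$.*

*Proof.* For $W$ parallel to $F$, the quantity $\langle G(p),W\rangle$ is a polynomial in the coordinates of the clouds. It suffices to show that one of these polynomials is nonzero, so suppose that all vanish. The squared distances of distinct pairs of points are linearly independent functions. Comparing coefficients gives, for $i\ne i'$ and $j\ne j'$,
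$$p_{ij}W_{i'j'}+p_{ij'}W_{i'j}+p_{i'j}W_{ij'}+p_{i'j'}W_{ij}=0. \tag{E.1}$$
The bipartite support graph of $F$ contains a cycle. We may take $W$ to be the alternating $\pm1$ matrix of any such cycle.

Suppose that a cycle misses row $i$ and passes through row $i'$ at columns $j$ and $j'$. Then (E.1) shows that $p_{ij}=p_{ij'}=a_i/2>0$ and that the rest of row $i$ of $p$ vanishes. All rows of the cycle must therefore use the same two columns, so the cycle has length four. The same reasoning applies to a missed column.

Suppose that $\{1,2\}\times\{1,2\}$ is a 4-cycle. Then $p_{31},p_{32},p_{13},p_{23}>0$. So $\{1,3\}\times\{1,2\}$ is another 4-cycle, and it misses row $2$. This forces $p_{23}=0$, a contradiction.

Thus there is no 4-cycle, and every cycle visits all rows and columns. A chord would create a shorter cycle, so the support graph is a single cycle of length at least six. For two of its edges $e,e'$ with the same sign, (E.1) reduces to $p_e+p_{e'}=0$. There are at least three edges of each sign, so $p=0$. This contradicts $p1=a$. ∎

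**Statement 1.** For $W$ with zero marginals, $f(W)=-4\|\sum W_{ij}x_iy_j^\top\|_F^2$. Hence $f$ is concave on $\mathcal U$.

Let $\Pi^*$ be the limit of the exact run. By Lemma A.1(2), $\Pi^k$ maximizes $\langle G(\Pi^*),\cdot\rangle$ for all large $k$. Concavity then gives $f(\Pi^k)\le f(\Pi^*)$. Since $\gamma>L_f$, every nontrivial step strictly decreases $f$. The run therefore stops after finitely many steps.

There are countably many finite sequences of faces, and the points $p_k(0)$ of Lemma A.2 do not depend on the clouds. By Lemma E.1, almost every pair of clouds satisfies both of the following conditions.

- For every sequence of faces with $\dim F_k\ge1$, the matrix $G(p_k(0))$ is not orthogonal to $F_k$.
- At each vertex of $\mathcal U$, the matrix $G$ is not orthogonal to any incident edge.

Fix such clouds. If the run stops at $\Pi^k\in\operatorname{ri}F_k$ with $\dim F_k\ge1$, then the component of $G(p_k(\eta))$ parallel to $F_k$ vanishes. By the first condition, $\eta$ is then a root of one of countably many nonzero polynomials.

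For every other step size, the limit is a vertex. By stationarity and the second condition, $f$ has positive derivative along every edge leaving it. It is therefore a strict local minimizer.

**Statement 2.** Replace $G$ by $G-V$. For a face $F$, let $\mathcal T_F$ be its direction space, $\mathcal N_F$ its normal cone, and $H_F$ the Hessian of $f$ compressed to $\mathcal T_F$.

We first check generic nondegeneracy, as in [13]. If strict complementarity fails at a stationary point of $\operatorname{ri}F$, then $V$ lies in $G(F)$ minus the relative boundary of $\mathcal N_F$. This set has dimension less than $nm$. If $H_F$ is singular, stationarity at a point of $\operatorname{ri}F$ confines $V$ to a proper affine subspace. Thus, for almost every $V$, each stationary point is strictly complementary and has nonsingular $H_F$.

Fix such a $V$, and let $\Pi^*\in\operatorname{ri}F$ be the limit given by (F2). If $H_F$ is positive definite, or $F$ is a vertex, then $\Pi^*$ is a strict local minimizer by second-order sufficiency.

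Otherwise, fix a unit eigenvector $W_F$ of $H_F$ with negative eigenvalue. By Lemma A.1(2), the iterates eventually lie in $\operatorname{ri}F$, where
$$\Pi^{k+1}-\Pi^*=(I-\eta H_F)(\Pi^k-\Pi^*).$$
The component along $W_F$ is expanded at each step, so convergence forces it to vanish. For some finite sequence of faces ending at $F$, we therefore have
$$\big\langle W_F,\ G(p_k(\eta,V))-V\big\rangle=0. \tag{E.2}$$

The left side of (E.2) is affine in $V$. Its derivative with respect to $V$ in the direction $W_F$ is a polynomial in $\eta$. This polynomial equals $-1$ at $\eta=0$, because $p_k(0,V)$ does not depend on $V$. Exclude its roots for every sequence of faces, which removes countably many step sizes. For each remaining step size, (E.2) confines $V$ to a countable union of hyperplanes, which is a null set. ∎
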